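# Individual Fairness in Strategic Classification with Many Institutions

Claude

*Autonomous unpublished manuscript*

## Abstract

A random threshold with bounded density treats similar strategic individuals similarly, both in the decision they receive and in the cost they pay. People, however, show one score to many institutions. We ask whether this guarantee survives when $n$ institutions randomize independently and each individual makes a single best response to all of them. For every continuously differentiable convex cost, we find two explicit critical values of the density bound. The worst-case fairness constant is bounded below the first, grows as $\Theta(\sqrt n)$ between them, and grows as $\Theta(n)$ above the second. For quadratic costs the first value is zero, so no density bound is safe. We show that a bound on the upward slope of the density restores a constant independent of $n$, and we identify the critical slope. We also bound the fairness constant of each institution by a closed formula that is attained for every $n$.

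## 1 Introduction

Automated decisions often rest on a score that is shared across institutions. One credit score is read by many lenders, and one test result is sent to many colleges. A person who considers raising such a score weighs one cost against all the decisions it would change.

Strategic classification models this behavior [2], and the cost of responding is itself a fairness concern [3]. Zuo and Khalili [1] ask that the expected best response cost (BRC) and the expected outcome be Lipschitz in the features, following the notion of individual fairness in [4]. They show that deterministic thresholds fail this requirement and that random thresholds with bounded density meet it. They then optimize the density by linear programming. Their guarantee concerns one institution, as does later work on peer imitation [5].

Fair classifiers can form an unfair system when they compete for a slot, when their outputs are combined by OR or AND, or when they are arranged in a pipeline [6, 7, 8]. In those works the features are fixed, so a classifier that merely operates alongside others keeps its guarantee. Strategic models with several classifiers study individuals who must pass every test [9] or who choose among services [10]. They do not give Lipschitz guarantees.

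In this work, $n$ institutions each use a random threshold with density at most $L$. They do not compete, and their decisions are not combined. The individual's best response is the only link between them. We determine the worst-case growth of the fairness constant for every $L$ other than two critical values. For the quadratic cost used in the experiments of [1], every piecewise constant density loses a factor of order at least $\sqrt n$ when all institutions adopt it, and linear slope constraints remove this loss. Finally, we give an exact bound on how much the other institutions can degrade the fairness of a given one. To our knowledge, only the case $n=1$ was previously understood.

Several ideas in the proofs come from elsewhere. For quadratic costs, the best response is the optimizer in Hopf's formula for the Burgers equation, and our slope condition is the classical condition for the absence of shocks [11]. That connection describes the limit $n=\infty$, where individuals in effect face a hidden draw as in [12]. It gives no Lipschitz upper bound at finite $n$, where every realization has jumps. For those bounds we adapt the relation between stability and generalization [13] and the localization method of cube root asymptotics [14].

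## 2 Notations and Preliminaries

### 2.1 Strategic Classification

As in [1], features matter only through a score $l=l(x)$, and we identify an individual with the score $l\in\mathbb R$. The score cannot be lowered. Raising it by $s$ costs $g(s)$, which enters the utility with weight $\lambda>0$.

**Assumption 2.1.** The function $g$ is continuously differentiable, convex and strictly increasing on $[0,\infty)$, and $g(0)=0$.

We write $G=\lambda g$ and $\mathcal C=G^{-1}(1)$.

### 2.2 Randomized Classifiers

**Definition 2.1 (Market).** A market with density bound $L$ consists of values $v_1,\dots,v_n>0$ with $\sum_jv_j=1$ and independent thresholds $T_1,\dots,T_n$ with densities $p_j\le L$. Institution $j$ accepts a reported score $z$ if $z\ge T_j$, and its acceptance is worth $v_j$. The market has *equal values* if every $v_j=1/n$.

The case $n=1$ is the model of [1]. Since the total value is one, the largest worthwhile move is $\mathcal C$ for every $n$. Our lower bounds therefore do not come from growing stakes.

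### 2.3 Best Response Cost

The realized thresholds are announced, as in [1]. Let $V(z)=\sum_jv_j\mathbf 1[T_j\le z]$. An individual with score $l$ reports $Z(l)$, the largest maximizer of
$$V(z)-G(z-l),\qquad z\ge l .$$
The BRC, the outcome at institution $i$, and the mean outcome are
$$c(l)=\mathbb E\,g(Z(l)-l),\qquad \hat Y_i(l)=\Pr\{T_i\le Z(l)\},\qquad \hat Y(l)=\sum_iv_i\hat Y_i(l).$$
With equal values and a common density, $\hat Y_i=\hat Y$ for all $i$.

### 2.4 Individual Fairness

We measure fairness by the Lipschitz constants $\mathrm{Lip}(c)$, $\mathrm{Lip}(\hat Y_i)$ and $\mathrm{Lip}(\hat Y)$ in the score. Multiplying by the Lipschitz constant of $l(x)$ gives fairness constants in the features, and these are exact when $l(x)$ is linear on $\mathbb R^d$.

**Lemma 2.1.** The best response $Z(l)$ is nondecreasing in $l$, and
$$\mathrm{Lip}(\hat Y)-L\;\le\;\lambda\,\mathrm{Lip}(c)\;\le\;\max\{L,\mathrm{Lip}(\hat Y)\}.$$

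If $n=1$, or if individuals cannot move, then $\mathrm{Lip}(\hat Y_i)\le L$. Any loss thus requires both strategic behavior and several institutions. All proofs are in Appendix A.

## 3 Individual Fairness with Respect to BRC

In this section, values are equal. Let $M_n(L)$ be the supremum of $\lambda\,\mathrm{Lip}(c)$ over markets with $n$ institutions and density bound $L$. The densities may differ between institutions and may depend on $n$. Define
$$L_1=\lambda g'(0),\qquad L_2=\min_{0<s\le\mathcal C}\frac{g'(s)}{g(s)} .$$
Convexity gives $g'(s)/g(s)\ge 1/s$, so the minimum exists and $L_1\le1/\mathcal C\le L_2$.

**Theorem 3.1.** Fix $g$, $\lambda$ and $L$.

1. If $L<L_1$, then $M_n(L)\le L/(1-L/L_1)$ for all $n$.
2. If $L_1<L<L_2$, then $M_n(L)=\Theta(\sqrt n)$.
3. If $L>L_2$, then $M_n(L)=\Theta(n)$.
4. If $g$ is linear, then $L_1=L_2=1/\mathcal C$ and $M_n(1/\mathcal C)=\Theta(\sqrt n)$.

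The same statements hold with $\mathrm{Lip}(\hat Y)$ in place of $\lambda\,\mathrm{Lip}(c)$.

Informally, crossing one threshold brings the next within reach, so a small rise in the score can start a chain of acceptances. Above $L_1$ a chain can sustain itself. A constant fraction of the decisions then change at a single score, whose location fluctuates by about $n^{-1/2}$. Above $L_2$ it pays to continue to the top of a whole group of thresholds. The location is then governed by the largest draws and fluctuates by only about $1/n$. All our lower bounds in this theorem use uniform densities.

### 3.1 Fair Randomized Classifiers for Quadratic Costs

For $g(s)=s^2$ we have $L_1=0$ and $L_2=2\sqrt\lambda$. No density bound then gives a guarantee independent of $n$. The experiments in [1] use $G(s)=s^2$ or $100s^2$ with $L\le1$, which lies in the second regime.

We therefore need a different constraint. A density $p$ has *upward slope at most $\kappa$* if
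$$p(t')-p(t)\le\kappa\,(t'-t)\qquad\text{for all real } t<t'.$$
Downward jumps are allowed.

**Theorem 3.2.** Let $g(s)=s^2$, and consider markets with equal values and density bound $L$.

1. Suppose all institutions use one fixed density $p$, and no version of $p$ has upward slope at most $2\lambda$. Then $\mathrm{Lip}(c)$ and $\mathrm{Lip}(\hat Y)$ are $\Omega(\sqrt n)$.
2. Suppose every $p_j$ has upward slope at most $\kappa<2\lambda$. Then $\mathrm{Lip}(c)$ and $\mathrm{Lip}(\hat Y)$ are bounded by a constant that depends only on $\lambda$, $L$ and $\kappa$.

A piecewise constant density jumps upward at the left end of its support. Part 1 therefore applies to every output of Algorithm 1 in [1].

Part 2 requires no knowledge of $n$ or of the other densities, and it fits into a linear program. Let $p$ interpolate values $q_0,\dots,q_K$ linearly on a grid of spacing $h$ and vanish outside the grid. Let $e(t)$ be the error of threshold $t$ used alone, as in [1]. Each institution can solve
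$$\min_q\int e(t)p(t)\,dt\quad\text{s.t.}\quad\int p(t)\,dt=1,\quad q_0=0,\quad 0\le q_k\le L,\quad q_k-q_{k-1}\le\kappa h .$$
The objective and constraints are linear in $q$. For $0<\kappa<2\lambda$, any collection of feasible solutions satisfies part 2.

## 4 Individual Fairness with Respect to Outcome

We now allow arbitrary values and consider the decisions of one institution.

**Theorem 4.1.** In every market, $\mathrm{Lip}(\hat Y_i)\le nL$. If $L_1>0$, then also
$$\mathrm{Lip}(\hat Y_i)\le L\int_0^\infty e^{-t}\prod_{j\ne i}\Big(1+\frac{Lv_j}{L_1}\,t\Big)\,dt. \tag{1}$$
Equality holds in (1) if $g$ is linear, $v_i>1/2$, $(1-v_i)L<L_1$, and all thresholds are uniform on one interval of length $1/L$.

Put $\rho=(1-v_i)L/L_1$. For $\rho<1$, the right side of (1) is at most $L/(1-\rho)$, since $1+x\le e^x$. It approaches this value as the other institutions become small. For equal values and $L=L_1$, the integral is Ramanujan's $Q$-function, which also appears in the analysis of linear probing [15].

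The loss is already visible in small markets. Take $G(s)=s$, $L=2$ and $v_i=0.6$, with a common uniform density and the remaining value split evenly. The equality case gives the following values.

| Other institutions | 0 | 1 | 2 | 4 | $\to\infty$ |
|---|---|---|---|---|---|
| $\mathrm{Lip}(\hat Y_i)/L$ | 1 | 1.8 | 2.12 | 2.5104 | 5 |

## 5 Conclusion

When individuals are strategic, the fairness of a random threshold depends on the other institutions that read the same score. A density bound protects against any number of them when it is below the initial marginal cost $L_1$. Above that level, the worst-case constant grows as $\sqrt n$ and then as $n$. For quadratic costs, a slope constraint with critical value $2\lambda$ gives the missing protection.

## 6 Limitations

We assume additive values, independent draws and a common convex cost. Theorems 3.1 and 3.2 assume equal values. We do not determine the growth rate at $L=L_1$ or $L=L_2$ for nonlinear costs, or at $\kappa=2\lambda$. The program in Section 3.1 guarantees fairness in the market, but its objective is the error of an institution acting alone.

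The $O(\sqrt n)$ bound covers the BRC and the mean outcome. It does not extend in general to each $\hat Y_i$ when the densities differ. To see this, let $G(s)=s^\alpha$ and $a_k=(k/n)^{1/\alpha}$. Give $T_1$ density $L$ on $(a_1,a_2)$, give the other thresholds density $L$ on $(a_2,a_2+\epsilon)$, and put all remaining mass far to the right. If $T_1$ and exactly one other threshold fall in these intervals, institution 1 rejects score $0$ and accepts score $\epsilon$. Letting $\epsilon\to0$ gives $\mathrm{Lip}(\hat Y_1)\ge(1-o(1))(n-1)L^2(a_2-a_1)$. This has order $n^{1-1/\alpha}$, which exceeds $\sqrt n$ for $\alpha>2$.

## A Proofs

We write $F_j$ for the distribution function of $T_j$, $P_j$ for its law, and $|B|$ for Lebesgue measure.

### A.1 Proof for Lemma 2.1

Let $l<l'$. By convexity, $G(z-l)-G(z-l')$ is nondecreasing in $z\ge l'$. If $Z(l')<Z(l)$, both reports are feasible for both individuals. Individual $l$ weakly prefers the larger one, hence so does $l'$. This contradicts the choice of $Z(l')$ as the largest maximizer. Thus $Z(l)$ and $V(Z(l))$ are nondecreasing in every realization.

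Let $u=\hat Y-\lambda c$ be the expected maximal payoff. Raising $l$ by $\epsilon$ has the same effect on this payoff as lowering all thresholds by $\epsilon$. Lower them one at a time. With the others fixed, the maximal payoff is a nonincreasing function $\varphi$ of $T_j$ with oscillation at most $v_j$. Therefore
$$0\le\mathbb E[\varphi(T_j-\epsilon)-\varphi(T_j)]\le L\int[\varphi(t-\epsilon)-\varphi(t)]\,dt\le L\epsilon v_j .$$
So $u$ is nondecreasing and $L$-Lipschitz. Both inequalities follow from $\lambda c=\hat Y-u$. ∎

### A.2 Auxiliary Results

Fix a score $l$. For $S\subseteq[n]$, $z\ge l$ and $y\ge0$, define
$$V_S(z)=\sum_{k\in S}v_k\mathbf 1[T_k\le z],\qquad H_S(z)=V_S(z)-G(z-l),\qquad U_S=\max H_S,$$
$$\Lambda_S(y)=\max\{z\ge l:H_S(z)\ge U_S-y\},\qquad Z_S=\Lambda_S(0).$$
The maxima exist because $H_S$ is upper semicontinuous and tends to $-\infty$. The point $\Lambda_S(y)$ is the farthest the individual would go for an extra prize $y$. Right continuity gives $H_S(\Lambda_S(y))=U_S-y$. Hence, for $y\le y'$,
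$$G(\Lambda_S(y')-l)-G(\Lambda_S(y)-l)=y'-y+\sum_{k\in S}v_k\mathbf 1[\Lambda_S(y)<T_k\le\Lambda_S(y')]. \tag{2}$$

We omit the subscript for $S=[n]$ and write $-j$ for $[n]\setminus\{j\}$. Set
$$\tau_j=\Lambda_{-j}(v_j),\qquad J_j=(Z_{-j},\tau_j],\qquad s_j=Z_{-j}-l .$$
These quantities do not depend on $T_j$. Equation (2) and $U_{-j}\ge0$ give $v_j\le G(\tau_j-l)\le1$.

**Lemma A.1.** Let $k\in S$, $y\ge0$ and $\Lambda=\Lambda_{S\setminus k}$.

(a) If $T_k>\Lambda(y+v_k)$, then $\Lambda_S(y)=\Lambda(y)<T_k$.

(b) Otherwise, $T_k\le\Lambda_S(y)=\Lambda(y+d)$ for some $d\in[0,v_k]$. Here $d=0$ if $T_k\le\Lambda(0)$, and $d=v_k$ if $T_k>\Lambda(v_k)$.

In particular, $T_k\le\Lambda_S(y)$ if and only if $T_k\le\Lambda_{S\setminus k}(y+v_k)$.

*Proof.* We have $H_S(z)=H_{S\setminus k}(z)+v_k\mathbf 1[z\ge T_k]$. In case (a), every $z\ge T_k$ has $H_S(z)<U_{S\setminus k}-y$. So $U_S=U_{S\setminus k}$, and the sets defining $\Lambda_S(y)$ and $\Lambda(y)$ coincide.

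In case (b), put $d=U_{S\setminus k}+v_k-U_S\in[0,v_k]$. For $z\ge T_k$,
$$H_S(z)\ge U_S-y\iff H_{S\setminus k}(z)\ge U_{S\setminus k}-y-d .$$
Some $z\ge T_k$ satisfies these conditions. If $d=v_k$, take $\Lambda(y+v_k)$. If $d<v_k$, then $U_S>U_{S\setminus k}$, so $Z_S\ge T_k$ and we take $Z_S$. The largest solutions of the two conditions therefore agree. Finally, $T_k\le\Lambda(0)$ gives $U_S=U_{S\setminus k}+v_k$, while $T_k>\Lambda(v_k)$ gives $U_S=U_{S\setminus k}$ as in case (a). ∎

**Lemma A.2.** Let $p_j^+(t)=\limsup_{t'\downarrow t}p_j(t')$ and
$$w_j=1-\mathbf 1[s_j>0]\,\frac{G'(s_j)}{G'(\tau_j-l)}\in[0,1].$$
Each $\hat Y_i$ is Lipschitz, and at every point of differentiability
$$\hat Y_i'(l)\le\sum_j\mathbb E\Big[p_j^+(\tau_j)\,w_j\,\mathbf 1[j=i\text{ or }T_i\in J_j]\Big]\le L\Big(1+\sum_{j\ne i}\Pr\{T_i\in J_j\}\Big). \tag{3}$$

*Proof.* Let $0<\epsilon\le\epsilon_0=\frac12G^{-1}(\min_jv_j)$. A tilde marks a quantity computed at $\tilde l=l+\epsilon$. Note that $\tau_j-\tilde l\ge\epsilon_0$ for every $j$.

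Suppose $Z<T_i\le\tilde Z$. Lemma A.1 gives $T_i>\tau_i>\tilde l$. So individual $\tilde l$ moves, and must stop exactly at some threshold $T_j=\tilde Z$. Since $T_j>Z$, Lemma A.1 gives $Z=Z_{-j}$ and $\tau_j<T_j\le\tilde\tau_j$. By optimality of $\tilde Z$, the threshold $T_j$ lies in
$$B_j=\{t\in(\tau_j,\tilde\tau_j]:\tilde H_{-j}(t)=m_j(t)\},\qquad m_j(t)=\max_{z\ge t}\tilde H_{-j}(z).$$
The set $B_j$ does not depend on $T_j$. Therefore
$$\hat Y_i(\tilde l)-\hat Y_i(l)\le\sum_j\mathbb E\Big[P_j(B_j)\,\mathbf 1[j=i\text{ or }Z_{-j}<T_i\le\tilde\tau_j]\Big]. \tag{4}$$

For $t\in B_j$, the inequalities $t\le\tilde\tau_j$ and $t>\tau_j$ give
$$\tilde U_{-j}-v_j\le m_j(t)\le U_{-j}-v_j+\epsilon G'(\tilde\tau_j-l).$$
The function $m_j$ is nonincreasing. Its derivative is $-G'(t-\tilde l)$ at almost every $t\in B_j$, because $m_j-\tilde H_{-j}$ attains its minimum there. Hence
$$|B_j|\,G'(\tau_j-\tilde l)\le\big[\epsilon G'(\tilde\tau_j-l)-(\tilde U_{-j}-U_{-j})\big]_+ . \tag{5}$$
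Individual $\tilde l$ can report $\max\{Z_{-j},\tilde l\}$, so
$$\tilde U_{-j}-U_{-j}\ge G(s_j)-G((s_j-\epsilon)_+)\ge0.$$
Thus $|B_j|/\epsilon\le G'(\mathcal C+\epsilon_0)/G'(\epsilon_0)$, and (4) shows that $\hat Y_i$ is Lipschitz.

Now let $\epsilon\downarrow0$. We have $H_{-j}(\tilde\tau_j)\ge U_{-j}-v_j-O(\epsilon)$, so upper semicontinuity gives $\limsup\tilde\tau_j\le\tau_j$. By (5), $\limsup|B_j|/\epsilon\le w_j$. Divide (4) by $\epsilon$ and apply the reverse Fatou lemma. ∎

**A maximal inequality.** Fix $S\subseteq[n]$, and let $N(I)$ count the thresholds from $S$ in an interval $I$. The symmetrization inequality [16, Section 2.3] bounds the $q$-th moment of the supremum of a sum of independent centered processes by $2^q$ times that of the uncentered sum with independent random signs. Given the thresholds, the signed sums of $\mathbf 1[T_k\in I,\,T_k\le z]$ trace a simple random walk of length $N(I)$. Doob's inequality then shows that
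$$\Delta_I=\sup_z\Big|\sum_{k\in S}\big(\mathbf 1[T_k\in I,\,T_k\le z]-P_k(I\cap(-\infty,z])\big)\Big|$$
satisfies
$$\mathbb E\Delta_I^2\le16\,\mathbb EN(I),\qquad \mathbb E\Delta_I^4\le3(8/3)^4\,\mathbb EN(I)^2. \tag{6}$$
In particular, with equal values and a common distribution function $F$, the event
$$\mathcal E=\{\textstyle\sup_z|V(z)-F(z)|<8/\sqrt n\}$$
has probability at least $3/4$.

### A.3 Proof for Theorem 3.1

By Lemma 2.1, upper bounds may be proved for $\hat Y$, and lower bounds for either $\hat Y$ or $c$. Part 1 and the upper bound in part 3 follow from Theorem 4.1, whose proof does not use this section.

**Upper bound for $L<L_2$.** Fix $l$ and $j$. Put $S=[n]\setminus\{j\}$, $v=1/n$, $\tau=\tau_j$, $J=J_j$ and $\Delta=\Delta_{\mathbb R}$. Averaging (3) over $i$ shows that it suffices to prove $\mathbb EN(J)=O(\sqrt n)$, uniformly in $l$, $j$ and the densities. For an interval $I$, define
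$$W(I)=\sum_{k\in S}\mathbf 1[T_k\in I]\,(1-P_k(I)),\qquad\sigma(I)=\sum_{k\in S}P_k(I)(1-P_k(I)).$$

*Step 1: $\mathbb EW(J)\le4\sqrt n$.* Fix $k\in S$ and condition on all other thresholds. Write $\mathbb E_k$ for the conditional expectation, and put $z_r=\Lambda_{S\setminus k}(rv)$ for $r=0,1,2$. Lemma A.1 gives three facts:

- $T_k\in J$ exactly when $T_k\in(z_1,z_2]$, and in that case $J=(z_0,z_2]$.
- $T_k\le\tau$ exactly when $T_k\le z_2$.
- $\tau\le z_2$ always, and $\tau=z_1$ when $T_k\notin(z_0,z_2]$.

It follows that
$$\begin{aligned}\mathbb E_k\big[\mathbf 1[T_k\le\tau]-F_k(\tau)\big]&=\mathbb E_k[F_k(z_2)-F_k(\tau)]\\&\ge P_k((z_1,z_2])\,\big(1-P_k((z_0,z_2])\big)\\&=\mathbb E_k\big[\mathbf 1[T_k\in J](1-P_k(J))\big].\end{aligned}$$
Taking expectations and summing over $k$ gives $\mathbb EW(J)\le\mathbb E\Delta\le4\sqrt n$.

*Step 2: comparison of $N(J)$ and $W(J)$.* If $|J|\le1/(2L)$, then $N(J)\le2W(J)$. Since $|J|\le\mathcal C$, we may assume $1/(2L)<\mathcal C$.

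Because $L<L_2$, the continuous function $G'-LG$ is positive on $[1/(2L),\mathcal C]$. So there are $\delta\in(0,1/(2L))$ and $\eta>0$, depending only on $G$ and $L$, such that
$$G(s)-G(s-\delta)-L\delta\,G(s)\ge\eta\qquad\text{for all }s\in[1/(2L),\mathcal C].$$
Suppose $|J|>1/(2L)$, and put $s=\tau-l$ and $I=(\tau-\delta,\tau]\subseteq J$. From $H_S(\tau-\delta)\le U_S=H_S(\tau)+v$ we get
$$N(I)\ge n[G(s)-G(s-\delta)]-1.$$
From (2) we get $N(J)\le nG(s)$. Using $P_k(I)\le L\delta\le1/2$,
$$\begin{aligned}\sigma(J)&\ge\sum_kP_k(I)(1-P_k(J))\ge\sum_kP_k(I)-L\delta\sum_kP_k(J)\\&\ge N(I)-L\delta N(J)-3\Delta\ge\eta n-1-3\Delta.\end{aligned} \tag{7}$$

Place a grid of spacing $h=\eta/(32L)$ on $[l,l+\mathcal C]$. For a fixed interval $K$, the variable $W(K)$ is a sum of independent $[0,1]$-valued variables and has mean $\sigma(K)$. There are $O(1)$ half-open intervals with endpoints on the grid. By Chebyshev's inequality and (6), with probability $1-O(1/n)$ all of them satisfy $W(K)\ge\sigma(K)-\eta n/8$, and also $1+3\Delta\le\eta n/4$.

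On this event, choose a possibly empty grid interval $K\subseteq J$ with $|J\setminus K|\le2h$. Then $W(J)\ge W(K)-2Lhn$ and $\sigma(K)\ge\sigma(J)-2Lhn$. If $|J|>1/(2L)$, inequality (7) now gives $W(J)\ge\eta n/2\ge\eta N(J)/2$. Off this event we use $N(J)\le n$. Altogether,
$$\mathbb EN(J)\le(2+2/\eta)\,\mathbb EW(J)+O(1)=O(\sqrt n).$$

**Lower bound for $L>L_1$.** Let all thresholds be uniform on $[0,1/L]$, with distribution function $F$. For $l\le0$, put
$$\psi(l)=\max_{z\ge0}\,[F(z)-G(z-l)].$$
This function is continuous and $\psi(-\mathcal C)<0$. Also $\psi(0)>0$, because $L>G'(0)$. Choose $l^*<0$ with $\psi(l^*)=0$, and set $a=G'(|l^*|/2)>0$ and $\epsilon=8/(a\sqrt n)$. Once $\epsilon<|l^*|/2$, convexity gives $\psi(l^*-\epsilon)\le-a\epsilon$ and $\psi(l^*+\epsilon)\ge a\epsilon$.

On $\mathcal E$, individual $l^*-\epsilon$ stays and receives nothing. Individual $l^*+\epsilon$ has positive payoff, so moves to some $z\ge0$ and receives value at least $G(|l^*|/2)$. Since $V(Z(l))$ is nondecreasing in every realization,
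$$\hat Y(l^*+\epsilon)-\hat Y(l^*-\epsilon)\ge\tfrac34G(|l^*|/2).$$
Hence $\mathrm{Lip}(\hat Y)=\Omega(\sqrt n)$.

**Lower bound for $L>L_2$.** Choose $s\in(0,\mathcal C]$ and $b<1$ with $G'(s)<bLG(s)$. Put
$$m=\lfloor nG(s)\rfloor,\qquad r=G^{-1}(m/n),\qquad b_n=\frac{G'(r)}{LG(r)}.$$
For large $n$ we have $b_n\le b$, and hence $r\ge G(r)/G'(r)\ge1/(bL)$. Let $m$ thresholds be uniform on $[-1/L,0]$. Let the rest be uniform on $[\mathcal C,\mathcal C+1/L]$, where no negative score can profitably reach them.

Write the $k$-th highest of the first $m$ thresholds as $-\zeta_k/L$. Then $\zeta_1<\dots<\zeta_m$ are uniform order statistics on $[0,1]$. Consider the score $l_0=-r-A/(mL)$, for a constant $A>0$. Moving to $-\zeta_k/L$ earns $(m-k+1)/n$. By the tangent inequality for $G$ at $r$, its weighted cost is at least $[m+b_n(A-m\zeta_k)]/n$. So $l_0$ stays whenever
$$m\zeta_k<\mu_k:=A+(k-1)/b\qquad\text{for all }k\le m.$$
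The $k$-th condition can fail only if $\mu_k\le m$ and a binomial variable with mean $\mu_k$ is at most $k-1\le b\mu_k$. By the Chernoff bound, this has probability at most $\exp(-(1-b)^2\mu_k/2)$. Choose $A$, depending only on $b$, so that these probabilities sum to at most $1/2$.

Individual $-r$ almost surely has positive payoff from passing all $m$ thresholds. That individual therefore moves, and receives value at least $G(r-1/L)$. Consequently,
$$\hat Y(-r)-\hat Y(l_0)\ge\tfrac12G\big((1/b-1)/L\big).$$
The two scores differ by $O(1/n)$, so $\mathrm{Lip}(\hat Y)=\Omega(n)$.

**Linear cost at $L=1/\mathcal C$.** Expanding the product in (1) gives
$$\frac{\mathrm{Lip}(\hat Y_i)}L\le\sum_{k=0}^{n-1}\prod_{r=1}^k\Big(1-\frac rn\Big)\le\sum_{k\ge0}e^{-k^2/(2n)}\le1+\sqrt{\pi n/2}.$$
For the lower bound, let all thresholds be uniform on $[0,\mathcal C]$, so that $F=G$ there. Individual $0$ moves to the almost surely unique maximizer of $V-F$. This point is uniform on $[0,\mathcal C]$, a fact due to [17]. Indeed, rotating the sample modulo $\mathcal C$ preserves its law and rotates the maximizer. Hence $\lambda c(0)=1/2$. Individual $-8\mathcal C/\sqrt n$ stays on $\mathcal E$, so $\lambda c(-8\mathcal C/\sqrt n)\le1/4$. Thus $\lambda\,\mathrm{Lip}(c)\ge\sqrt n/(32\mathcal C)$. ∎

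### A.4 Proof for Theorem 3.2

For quadratic costs we may maximize over all real $z$, since any $z<l$ is worse than $z=l$.

**Part 1.** The hypothesis says that $F(z)-\lambda z^2$ is not concave. Suppose that $F(z)-\lambda(z-l)^2$ had a unique maximizer for every $l$. This maximizer would be continuous in $l$ and lie in $[l,l+\mathcal C]$, so it would take every real value. Then $F(z)-\lambda z^2$ would have a supporting line from above at every point, and would be concave.

Hence some $l^*$ has two maximizers $z_-<z_+$. Both are at least $l^*$, so $F(z_+)>F(z_-)$. Choose $\delta>0$ such that $\beta=F(z_+-\delta)-F(z_-+\delta)>0$. Put $\eta=8/\sqrt n$ and $\epsilon=\eta/(\lambda\delta)$.

Replacing $l^*$ by $l^*\pm\epsilon$ adds $\pm2\lambda\epsilon z$ and a constant to the payoff. On $\mathcal E$, comparing the best response with $z_+$ gives
$$0\le2\eta+2\lambda\epsilon\,(Z(l^*+\epsilon)-z_+).$$
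So $Z(l^*+\epsilon)\ge z_+-\delta$, and in the same way $Z(l^*-\epsilon)\le z_-+\delta$. For large $n$,
$$\hat Y(l^*+\epsilon)-\hat Y(l^*-\epsilon)\ge\tfrac34(\beta-2\eta).$$
This gives $\mathrm{Lip}(\hat Y)=\Omega(\sqrt n)$, and Lemma 2.1 transfers the bound to $c$.

**Part 2.** Fix a point $l$ where every $\hat Y_i$ is differentiable. Implied constants depend only on $\lambda$, $L$ and $\kappa$.

*Step 1: localization.* Let $\bar F=\frac1n\sum_jF_j$ and $a=\lambda-\kappa/2>0$. The function $\bar F(z)-\kappa z^2/2$ is concave. So $\bar H(z)=\bar F(z)-\lambda(z-l)^2$ has a maximizer $z^*\ge l$ with $\bar H(z)\le\bar H(z^*)-a(z-z^*)^2$. Define
$$\xi(z)=(V-\bar F)(z)-(V-\bar F)(z^*),\qquad\omega(r)=\sup_{|z-z^*|\le r}|\xi(z)|,$$
$$R=\sup\{|z-z^*|:a(z-z^*)^2\le|\xi(z)|+2/n\}.$$
Every $z$ with $H(z)\ge U-2/n$ lies within $R$ of $z^*$. This includes $Z$, $Z_{-j}$ and $\tau_j$ for all $j$, because $H\ge H_{-j}$ and $U_{-j}\ge U-1/n$.

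By (6), $\mathbb E\,\omega(r)^4=O(r^2/n^2)$ for $r\ge1/n$. Put $r_m=2^m\max\{1,2/\sqrt a\}\,n^{-1/3}$. Let $E_0=\{R\le r_0\}$ and $E_m=\{r_{m-1}<R\le r_m\}$ for $m\ge1$. On $E_m$ with $m\ge1$, we have $\omega(r_m)\ge ar_{m-1}^2/2$. Markov's inequality gives $\Pr(E_m)=O(n^{-2}r_m^{-6})=O(2^{-6m})$. Therefore
$$\begin{aligned}\mathbb ER^3&\le\sum_mr_m^3\Pr(E_m)=O(1/n),\\ \mathbb E[R\,\omega(R)]&\le\sum_mr_m\big(\mathbb E\,\omega(r_m)^2\big)^{1/2}\Pr(E_m)^{1/2}=O(1/n).\end{aligned} \tag{8}$$

*Step 2: reduction.* Here $w_j=|J_j|/(\tau_j-l)$. By (2),
$$v_j+\sum_{i\ne j}v_i\mathbf 1[T_i\in J_j]=G(\tau_j-l)-G(s_j)\le2\lambda(\tau_j-l)|J_j|.$$
Averaging the first bound in (3) over $i$ gives $\hat Y'(l)\le2\lambda\sum_j\mathbb E[p_j^+(\tau_j)|J_j|^2]$. For $t\in J_j$, the slope condition gives $p_j(t)\ge p_j^+(\tau_j)-\kappa|J_j|$. Also $\int_{J_j}|t-z^*|\,dt\ge|J_j|^2/4$ and $|J_j|\le2R$. Thus
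$$\hat Y'(l)\le8\lambda\sum_j\mathbb E\int_{J_j}|t-z^*|\,p_j(t)\,dt+16\lambda\kappa n\,\mathbb ER^3. \tag{9}$$

*Step 3: a weighted stability bound.* Define
$$\phi(z,t)=|z-z^*|\big(\mathbf 1[t\le z]-\mathbf 1[t\le z^*]\big),\qquad\phi_j(z)=\int\phi(z,t)\,p_j(t)\,dt.$$
Independence gives $\mathbb E[\phi(Z_{-j},T_j)-\phi_j(Z_{-j})]=0$. By Lemma A.1, $Z=Z_{-j}$ unless $T_j\in J_j$. If $T_j\in J_j$, then $Z_{-j}<T_j\le Z\le\tau_j$, and
$$\phi(Z,T_j)-\phi(Z_{-j},T_j)\ge|T_j-z^*|.$$
Indeed, the left side is $Z-z^*$ when $T_j>z^*$, and $z^*-Z_{-j}$ otherwise.

Let $R_j=\max\{|Z_{-j}-z^*|,|\tau_j-z^*|\}\le R$, which does not depend on $T_j$. When $T_j\in J_j$, we have $|\phi_j(Z)-\phi_j(Z_{-j})|\le2LR_j^2$. Given the other thresholds, this event has probability at most $2LR_j$. Hence
$$\mathbb E\int_{J_j}|t-z^*|\,p_j(t)\,dt\le\mathbb E[\phi(Z,T_j)-\phi_j(Z)]+4L^2\,\mathbb ER^3.$$
Finally,
$$\sum_j[\phi(Z,T_j)-\phi_j(Z)]=n|Z-z^*|\,\xi(Z)\le nR\,\omega(R).$$
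By (8), the right side of (9) is $O(1)$. Since $\hat Y$ is Lipschitz and nondecreasing, this bounds $\mathrm{Lip}(\hat Y)$. Lemma 2.1 then bounds $\mathrm{Lip}(c)$. ∎

### A.5 Proof for Theorem 4.1

The bound $nL$ follows at once from (3). Now let $L_1>0$, and put
$$\rho_k=\frac{Lv_k}{L_1},\qquad Q(S)=\int_0^\infty e^{-t}\prod_{k\in S}(1+\rho_kt)\,dt.$$
Integration by parts gives $Q(S)=1+\sum_{k\in S}\rho_kQ(S\setminus k)$. We claim that, for $0\le y\le y'$,
$$\mathbb E[\Lambda_S(y')-\Lambda_S(y)]\le Q(S)\,(y'-y)/L_1. \tag{10}$$
Indeed, $G'\ge L_1$, so (2), Lemma A.1 and independence give
$$L_1\,\mathbb E[\Lambda_S(y')-\Lambda_S(y)]\le y'-y+\sum_{k\in S}Lv_k\,\mathbb E[\Lambda_{S\setminus k}(y'+v_k)-\Lambda_{S\setminus k}(y+v_k)]. \tag{11}$$
Claim (10) follows by induction on $|S|$, starting from $S=\emptyset$.

For $j\ne i$ and $S=[n]\setminus\{i,j\}$, Lemma A.1 and (10) give
$$\Pr\{T_i\in J_j\}=\Pr\{\Lambda_S(v_i)<T_i\le\Lambda_S(v_i+v_j)\}\le\rho_jQ(S).$$
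Substituting into (3) and using the recursion for $Q$ yields $\mathrm{Lip}(\hat Y_i)\le L\,Q([n]\setminus i)$, which is (1).

For the equality case, $G(s)=L_1s$ and $\mathcal C=1/L_1$. Choose $\epsilon>0$ with
$$v_i-L_1\epsilon>1-v_i\qquad\text{and}\qquad(1-v_i)\mathcal C+\epsilon\le1/L.$$
Translate the common support so that it starts at $v_i\mathcal C-\epsilon$. It then contains $I=[v_i\mathcal C-\epsilon,\mathcal C]$. From score $0$ or $-\epsilon$, reaching the support has weighted cost above $1-v_i$. Hence $U_S=0$ at both scores whenever $i\notin S$.

At score $0$, this gives $L_1\Lambda_S(y)=y+V_S(\Lambda_S(y))$. So $\Lambda_S(y)\in I$ whenever
$$v_i-L_1\epsilon\le y\le1-\sum_{k\in S}v_k .$$
This condition is preserved when $(S,y)$ is replaced by $(S\setminus k,y+v_k)$. Every density equals $L$ on $I$, and $G'=L_1$. Thus (11), and by induction (10), hold with equality for $y,y'$ in this range.

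Finally, $\tau_i$ equals $\Lambda_{-i}(v_i)$ at score $0$ and $\Lambda_{-i}(v_i-L_1\epsilon)$ at score $-\epsilon$, with $\Lambda_{-i}$ computed at score $0$ in both cases. By Lemma A.1, institution $i$ accepts exactly when $T_i\le\tau_i$. Therefore
$$\hat Y_i(0)-\hat Y_i(-\epsilon)=L\,\mathbb E\big[\Lambda_{-i}(v_i)-\Lambda_{-i}(v_i-L_1\epsilon)\big]=L\,Q([n]\setminus i)\,\epsilon .\qquad∎$$
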